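# Finite-Time Near-Optimal Bayes Regret for Every Prior in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for episodic reinforcement learning whose Bayes regret has the optimal order for every prior. Let $R^*(n)$ be the least Bayes regret that any algorithm can attain in $n$ episodes, with $S$ states, $A$ actions, and $H$ steps. Our algorithm has Bayes regret at most $\mathrm{poly}(S,A,H)\,(R^*(n)+1)$, simultaneously for all $n$. The factor depends on neither the prior nor $n$. The prior may correlate all rewards and transitions, and it is accessed only through posterior samples. This yields computable finite-time upper and lower bounds on $R^*(n)$ that match up to that factor. A second algorithm has a smaller polynomial factor, at the price of $\log^2 n$. We also show that sampling algorithms must lose a factor $\Omega(SAH)$, and that an additive term is needed unless $\mathrm{NP}=\mathrm{RP}$.

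## 1 Introduction

In *episodic reinforcement learning*, a learner acts in an unknown *Markov decision process (MDP)* for $n$ episodes. Its *regret* is the reward that it loses by not knowing the MDP. In the Bayesian setting, the MDP is drawn from a known prior. The best trade-off between exploration and exploitation is then well defined: it is the one with the least Bayes regret, $R^*(n)$. Attaining it requires dynamic programming over posteriors (Duff, 2002), which is PSPACE-hard already for one episode (Steimle et al., 2021).

Theory has therefore focused on simple algorithms and $\tilde O(\sqrt n)$ bounds (Osband et al., 2013; Russo and Van Roy, 2014; Goo and Hong, 2026). These bounds are tight for the worst prior. For a given prior, however, $R^*(n)$ may be logarithmic or even bounded. Atsidakou et al. (2023) sought finite-time bounds that reflect this. They proved prior-dependent $O(\log^2 n)$ bounds in Gaussian and Bernoulli bandits, and the latter matches the asymptotic lower bound of Lai (1987). They left open finite-time lower bounds and reinforcement learning. They also noted that general instance-optimal methods are not known to be efficient.

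These issues are parts of one question. *Can an efficient algorithm have regret of order $R^*(n)$, whatever the prior and whatever $n$?* We show that it can in all tabular MDPs. Our contributions are:

1. We give an anytime polynomial-time algorithm with Bayes regret at most $\Gamma\,(R^*(n)+1)$, where $\Gamma=O(S^3A^2H^5\log(2SAH))$. We make no assumption on the prior beyond the ability to sample from the posterior.
2. We obtain a finite-time lower bound for every prior, which is tight up to $\Gamma$ and can be estimated in polynomial time.
3. We give a second algorithm with regret $O(S^2AH^3\log^2(2SAHn))\,(R^*(n)+H^2)$.
4. We derive a frequentist consequence. Any instance-dependent guarantee that is achievable on an explicitly listed class of MDPs is achievable in polynomial time, up to a factor $O(\Gamma)$.
5. We show that neither a polynomial factor nor an additive term can be avoided.

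Section 2 defines the setting and Section 3 the algorithms. Section 4 states the bounds, Section 5 relates them to earlier work, and Section 6 concludes. The proofs are in Appendix A.

## 2 Setting

An episode starts in a fixed state $s_1$ and has $H$ steps. Each step has its own set of $S$ states, and each state has $A$ actions. We call $x=(s,a)$ a *pair*, and $e=(x,s')$ an *edge* when $s'$ belongs to the next step. There are $d=SAH$ pairs and at most $dS$ edges. The states after step $H$ are terminal.

A *model* $\theta$ assigns to each pair a distribution of *outcomes*. An outcome consists of a reward in $[0,1]$ and a next state, which may be dependent. We write $P_\theta(e)$ for the transition probability of edge $e$. The *gap* of pair $x=(s,a)$ is $\Delta_\theta(x)=V^*_\theta(s)-Q^*_\theta(s,a)\in[0,H]$. If $X_{t,h}$ is the pair visited at step $h$ of episode $t$, the usual regret equals
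$$R(n;\theta)=\mathbb E\Big[\sum_{t=1}^n\sum_{h=1}^H\Delta_\theta(X_{t,h})\,\Big|\,\theta\Big].$$

The model is drawn from an arbitrary prior, and the *Bayes regret* is $R(n)=\mathbb E[R(n;\theta)]$. We let $R^*(n)$ be its infimum over all algorithms. These algorithms know the prior and $n$, have unlimited computation, and may adapt within an episode. Since the prior is arbitrary, the setting covers time-homogeneous MDPs, latent MDPs, and structured bandits.

A *policy* chooses actions, possibly at random, from the states and actions seen so far in the episode. Let $Q$ be nonnegative edge weights, which need not sum to one. The *occupancy* $D^\pi_Q(x)$ is the sum, over paths from $s_1$ to $x$, of the product of the edge weights and action probabilities. For $Q=P_\theta$, it is the probability of visiting $x$. We write $\langle D,f\rangle=\sum_xD(x)f(x)$.

Occupancies are exactly the nonnegative solutions of the flow equations $\sum_aD(s',a)=\sum_xD(x)Q(x,s')$ with a unit initial mass at $s_1$. Each solution is realized by a Markov policy. Hence a ratio of two linear functions of $D^\pi_Q$ can be optimized over all policies by linear programming.

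## 3 Algorithms

Both algorithms treat the posterior mean gap of a pair as the cost of visiting it, and seek observations at the least cost. Let $\mathcal F_t$ contain all that the learner has seen or sampled before it selects the policy for episode $t$.

The algorithms need a posterior mean $g_t(x)$ of a quantity in $[0,tH]$. Let $\varepsilon_t=1/(Ht^2)$. We estimate $g_t(x)$ by averaging over $\lceil 2t^6H^4\log(2dt^2)\rceil$ posterior samples and adding $\varepsilon_t/2$. The estimate $\hat g_t$ is positive. By Hoeffding's inequality, the event
$$G_t=\{g_t(x)\le\hat g_t(x)\le g_t(x)+\varepsilon_t\text{ for all }x\}\in\mathcal F_t$$
fails with probability at most $t^{-2}$. This is the only use of the prior.

### 3.1 BayesBalance

In each episode, `BayesBalance` *records* the outcome of one step. The posterior uses all observations, but the transition estimates use only the odd-numbered records of each pair.

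Let $\lambda=\lceil\log(2dS)\rceil$ and $L=50H^2\lambda$. Edge $e=(x,s')$ becomes *known* once $s'$ has appeared $L$ times among the odd-numbered records of $x$. Let $T_e$ be the number of odd-numbered records that this takes. We set $\hat P_t(e)=L/T_e$ if $e$ is known before episode $t$, and $\hat P_t(e)=0$ otherwise. We abbreviate $\hat D^\pi_t=D^\pi_{\hat P_t}$.

The estimates are never refined. Instead, models under which they are too small get a higher weight:
$$U_t(\theta)=\max\Big\{1,\max_{e\text{ known}}\frac{P_\theta(e)}{\hat P_t(e)}\Big\}^H,\qquad g_t(x)=\mathbb E\big[\min\{U_t(\theta),t\}\,\Delta_\theta(x)\,\big|\,\mathcal F_t\big].$$
The *cost* of a policy is $c_t(\pi)=\langle\hat D_t^\pi,\hat g_t\rangle>0$.

> **Algorithm 1: `BayesBalance`.** In episode $t=1,2,\dots$
> 1. Compute $\hat P_t$ and $\hat g_t$.
> 2. For each pair $x$, find a Markov policy $\pi_{t,x}$ that maximizes $\hat D^\pi_t(x)/c_t(\pi)$.
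> 3. Draw a *target* $x$ with probability $\kappa_t/c_t(\pi_{t,x})$, where $\kappa_t$ is the normalizer.
> 4. With probability $1/2$, select the step of the target. Otherwise select a uniformly random step.
> 5. Follow $\pi_{t,x}$. Record the outcome of the pair visited at the selected step.

Each target contributes the same expected cost $\kappa_t$, so the expected cost of the episode is $d\kappa_t$.

### 3.2 BayesRatio

`BayesRatio` knows $n$ and uses the plain mean gaps $g_t(x)=\mathbb E[\Delta_\theta(x)\mid\mathcal F_t]$. Let $N_t(x)$ and $N_t(e)$ count all visits before episode $t$. Define
$$\iota=\lceil8\log(2dn)\rceil,\qquad M=16SH\iota,\qquad b_t(x)=\frac{M}{N_t(x)+M}.$$
Let $\mathcal P_t$ be the set of transition kernels $Q$ such that, for every edge $e=(x,s')$,
$$|N_t(x)Q(e)-N_t(e)|\le\frac{N_t(x)Q(e)}{4H}+3H\iota .$$

> **Algorithm 2: `BayesRatio`.** In episode $t$, find a Markov policy $\pi_t$ and a kernel $Q_t\in\mathcal P_t$ that minimize $\langle D^\pi_Q,\hat g_t\rangle/\langle D^\pi_Q,b_t\rangle$. Follow $\pi_t$.

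This is a linear-fractional program in the variables $D(x)Q(e)$, a parameterization due to Rosenberg and Mansour (2019). Both algorithms therefore use $\mathrm{poly}(d,n)$ time and posterior samples.

## 4 Bayes Regret Upper Bounds

### 4.1 BayesBalance

Our main result is the following.

**Theorem 1.** *Let $\Gamma=70Ld^2SH=O(S^3A^2H^5\log(2d))$. For every prior and every $n\ge1$, the Bayes regret of `BayesBalance` satisfies*
$$R(n)\le\Gamma\,(R^*(n)+1).$$

The proof is in Appendix A.1. Because $\Gamma$ does not depend on $n$, one algorithm attains the optimal growth rate under every prior. Its regret is bounded if bounded regret is possible, and it is $O(\log^2n)$ if that is possible. Because $\Gamma$ does not depend on the prior, the algorithm also inherits the prior dependence of any bound proved for any other algorithm.

The proof uses only that gaps are nonnegative and that their expected sum over the rest of an episode is at most $H$. So the theorem holds for any loss $\Delta_\theta(x)\in[0,1]$ that can be evaluated on posterior samples, such as the indicator of a suboptimal action.

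Since $R(n)$ is the mean of a random variable in $[0,nH^2]$, it can be estimated by simulation. This gives a finite-time lower bound.

**Corollary 2.** *For every prior and $n$, every algorithm has Bayes regret at least $R(n)/\Gamma-1$, where $R(n)$ is the Bayes regret of `BayesBalance`. If posteriors can be sampled and models simulated in polynomial time, then $R^*(n)+1$ can be approximated within a factor $O(\Gamma)$ in randomized time $\mathrm{poly}(d,n)$.*

### 4.2 BayesRatio

The polynomial improves if we allow logarithmic factors in $n$.

**Theorem 3.** *There is a universal constant $C$ such that, for every prior and every $n\ge1$, the Bayes regret of `BayesRatio` satisfies*
$$R(n)\le C\,S^2AH^3\log^2(2dn)\,(R^*(n)+H^2).$$

The proof is in Appendix A.2.

### 4.3 Frequentist Regret

Since Theorem 1 holds for all priors, a minimax argument turns it into a guarantee for each model.

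**Corollary 4.** *Let $\Theta$ be an explicitly listed finite class of models with finitely supported rewards, and let $r:\Theta\to[1,\infty)$ be given. Suppose that some algorithm has $R(n;\theta)\le r(\theta)$ for all $\theta\in\Theta$. Then an algorithm that runs in time polynomial in $n$ and the input size has $R(n;\theta)\le(2\Gamma+4)\,r(\theta)$ for all $\theta\in\Theta$.*

The proof is in Appendix A.3.

## 5 Comparison to Prior Works

### 5.1 Lower Bounds

The lower bound of Lai (1987) has an exact constant, but it is asymptotic and needs a regular prior. Corollary 2 loses a polynomial factor, but holds for every prior at every $n$. The next result shows that some loss in Theorem 1 is unavoidable. A *sampling algorithm* is one that accesses the prior only through samples from its current posterior. Their number may be bounded by any function of $S,A,H$, and $n$.

**Theorem 5.**

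*(a) Let $S,A\ge2$, $H\ge2\log_2S$, and $d\ge32$. For every sampling algorithm, there are a prior and an $n\le d^2$ with $R^*(n)\le1$ and $R(n)\ge d/1600$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has Bayes regret within a finite factor of $R^*(1)$ for all explicitly listed priors.*

The proof is in Appendix A.4. Thus the best factor for sampling algorithms is polynomial in $d$, and the dependence on $A$ in Theorem 3 is optimal up to logarithms.

### 5.2 Prior Upper Bounds

Posterior sampling has $\tilde O(\sqrt n)$ Bayes regret in MDPs (Osband et al., 2013), and Goo and Hong (2026) prove its minimax optimality with arbitrary priors. It does not satisfy a bound like ours, as the revealing-action example of Russo and Van Roy (2018) shows. Take two Bernoulli actions with a gap of order $n^{-1/2}$, and a third action that is never optimal but whose reward identifies the better one. Then $R^*(n)\le1$, while posterior sampling has regret $\Omega(\sqrt n)$.

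The closest comparison with the Bayes optimum is by Sellke and Valiant (2026). They show that Thompson sampling makes at most twice the optimal number of mistakes in bandits with independent arms. Their factor is much smaller than ours, but their result does not cover regret, correlated priors, or MDPs. Guha and Munagala (2013) approximate the optimal *reward* with independent arms within a constant factor, which permits linear regret. For Dirichlet priors, Kolter and Ng (2009) are within an additive $\epsilon$ of the Bayes-optimal value for a fixed lookahead, in all but polynomially many steps. This does not bound the ratio of regrets.

In the frequentist setting, gap-dependent bounds (Simchowitz and Jamieson, 2019) do not use structure in the model class. Instance-optimal methods do (Graves and Lai, 1997; Wagenmaker and Foster, 2023), but they target the asymptotic coefficient of $\log n$ and are not efficient in general. Corollary 4 competes with any guarantee that is achievable at the given $n$.

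### 5.3 Technical Novelty

Several ingredients are borrowed. Choosing an option with probability inverse to its cost is the harmonic rule of Raghavan and Snir (1989), and it resembles inverse gap weighting (Abe and Long, 1999). Foster et al. (2021) combine inverse gap weighting with one ratio-maximizing policy per pair to prove $\sqrt n$ bounds, and steps 2 and 3 of Algorithm 1 follow that design. Known edges go back to Kearns and Singh (2002) and Zhang et al. (2022), and inverse binomial sampling to Haldane (1945). `BayesRatio` combines the $1/N$ bonus of Kolter and Ng (2009), optimism over kernels (Jaksch et al., 2010), and a ratio objective in the spirit of Russo and Van Roy (2018). Sellke and Valiant (2026) also simulate a competing algorithm using stored observations.

Our proofs never compute $R^*(n)$. We replay an arbitrary competitor on the learner's data, and charge the learner's regret to the competitor's episode that is waiting for data. In an MDP, this meets three obstacles.

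First, the competitor can reach a state by luck, and the learner must then find its way back through unknown transitions. We bound the average cost of this with a monotone birth process (Lemma 9).

Second, the regret may come from models with a tiny prior mass, so confidence intervals would cost a factor $\log n$. The weight $U_t$ and the split of the records replace them with a moment bound (Lemma 6).

Third, the competitor reacts to rewards within an episode, so the learner cannot evaluate its policy. We substitute rewards that the learner has already seen, without changing the relevant joint distribution (Lemma 8).

## 6 Conclusions

In tabular MDPs, the optimal Bayes regret can be attained efficiently up to a factor that depends only on the size of the MDP, and an additive term of the same size. This holds for all priors and all numbers of episodes.

Our polynomials and sample counts are large, and we do not claim that the algorithms are practical as stated. The best factor for sampling algorithms, between $SAH$ and $\Gamma$, remains open. It is also open whether a similar theorem holds with function approximation, where an observation at one state cannot be replayed at another.

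## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.
- M. Duff. *Optimal Learning*. PhD thesis, University of Massachusetts Amherst, 2002.
- D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
- T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.
- S. Guha and K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.
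- J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 1945.
- T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- J. Z. Kolter and A. Ng. Near-Bayesian exploration in polynomial time. *ICML*, 2009.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.
- I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.
- P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *ICALP*, 1989.
- A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
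- D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.
- M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.
- M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.
- L. Steimle, D. Kaufman, and B. Denton. Multi-model Markov decision processes. *IISE Transactions*, 2021.
- A. Wagenmaker and D. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.
- Z. Zhang, X. Ji, and S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.

## A Proofs

We write $P=P_\theta$. In Appendices A.1 and A.2, we fix an arbitrary $n$-episode algorithm, the *competitor*, and denote its Bayes regret by $R'(n)$. By fixing its random seed, we may assume that it is deterministic. It suffices to prove the bounds with $R'(n)$ in place of $R^*(n)$.

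Given $\theta$, we attach to each pair an independent *tape*, which is an infinite i.i.d. sequence of its outcomes.

### A.1 Proof of Theorem 1

The learner's $k$-th recorded visit to $x$ reads entry $k$ of the tape of $x$. Its unrecorded visits draw fresh outcomes, independent of the tapes given $\theta$. The recorded step is selected in advance, so the interaction has the correct distribution. The competitor's $k$-th visit to $x$ reads entry $2k$.

The odd entries define $T_e$ for every edge, whether or not the learner ever reads that far. We have $T_e=\infty$ if $P(e)=0$. Let
$$Z=\max_{e:\,P(e)>0}\max\Big\{\frac{P(e)T_e}{L},\frac{L}{P(e)T_e}\Big\}^H.$$
For a set of edges $K$, let $P^K$ equal $P$ on $K$ and zero elsewhere. Let $K_t$ be the set of edges known before episode $t$. Comparing weights path by path gives, for every policy $\pi$,
$$U_t\le Z,\qquad D^\pi_{P^{K_t}}\le U_t\hat D^\pi_t,\qquad \hat D^\pi_t\le ZD^\pi_P. \tag{1}$$

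**Lemma 6.** *For every $\theta$, $\mathbb E[Z^5\mid\theta]\le8$.*

*Proof.* Fix an edge with $p=P(e)>0$ and let $T=T_e$. Summing the negative binomial distribution gives, for integers $k<L$,
$$\mathbb E\prod_{i=0}^{k-1}\frac{T+i}{L+i}=p^{-k},\qquad \mathbb E\prod_{i=1}^{k}\frac{L-i}{T-i}=p^k.$$
So $\mathbb E(pT/L)^k\le(1+k/L)^k$ and $\mathbb E(pT/L)^{-k}\le(1-k/L)^{-k}$. For $k\le L/2$, both are at most $\exp(2k^2/L)$.

Take $k=5H\lambda$, so that $2k^2/L=\lambda$. Summing over the edges yields $\mathbb E[Z^{5\lambda}\mid\theta]\le2dS\exp(\lambda)\le\exp(2\lambda)$. By Jensen's inequality, $\mathbb E[Z^5\mid\theta]\le\exp(2)<8$. ∎

**Step 1: From regret to cost.**

**Lemma 7.** $\;R(n)\le d\sum_{t=1}^n\mathbb E[\kappa_t\mathbb 1\{G_t\}]+4LdSH^2+10H$.

*Proof.* Split an episode at its first unknown edge. The expected sum of gaps after that edge is at most $H$. The expected sum before it is $\langle D^\pi_{P^{K_t}},\Delta_\theta\rangle$, which is also at most $H$. By (1), the regret of policy $\pi$ under $\theta$ is at most
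$$\min\{U_t,t\}\langle\hat D^\pi_t,\Delta_\theta\rangle+H\,\mathbb 1\{U_t>t\}+H\,\mathbb P^\pi_\theta(\text{an edge outside }K_t\text{ is used}).$$

The target is independent of $\theta$ given $\mathcal F_t$. So on $G_t$, the first term has conditional mean at most $d\kappa_t$. Episodes in which $G_t$ fails contribute at most $H\sum_tt^{-2}\le2H$. The second term contributes at most $H\,\mathbb E Z\le8H$ in total.

For the third term, fix an edge $e=(x,s')$ with $P(e)>0$. Its recorded uses while unknown are among the first $2T_e-1$ entries of the tape of $x$. Exactly $L$ of them are odd. The expected number of even ones is at most $P(e)\,\mathbb E[T_e\mid\theta]=L$.

Given $\theta$, $\mathcal F_t$, and the target, the distribution of the trajectory does not depend on the selected step. Each step is selected with probability at least $1/(2H)$. Hence $e$ is used at most $4HL$ times in expectation while unknown. We conclude by summing over the edges. ∎

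**Step 2: Stages.** We divide the learner's episodes into consecutive *stages* $(j,h)\in[n]\times[H]$, in lexicographic order. For a vector of counts $N$, let
$$K(N)=\{e=(x,s'):N(x)\ge2T_e\}.$$
In stage $(j,h)$, let $\gamma$ be the first $h$ edges of the competitor's episode $j$. Let $N$ count the records of each pair made since the stage began. The stage ends as soon as $\gamma\subseteq K(N)$, which may never happen. Stages have three properties.

- **(i)** During a stage, $K(N)\subseteq K_t$.
- **(ii)** Each stage takes at least one episode. So each $t\le n$ belongs to a stage $(j,h)$ with $j\le t$.
- **(iii)** The event that $t$ belongs to stage $(j,h)$ is in $\mathcal F_t$. On this event, $\mathcal F_t$ determines the competitor's history up to and including its action at step $h$ of episode $j$.

The first two are immediate. We prove (iii) by induction over the stages. The last pair of $\gamma$ gets at least two records in each completed stage. So if the competitor visited a pair $k$ times before step $(j,h)$, the learner has read at least $2k$ entries of its tape when stage $(j,h)$ begins. These entries determine the competitor's history, and thus its current pair $x$. The stage cannot end before two more records of $x$, and these reveal the last edge of $\gamma$. Finally, whether $N(x')\ge2T_e$ holds for an edge $e$ out of $x'$ can always be decided from the entries read so far.

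**Step 3: A comparison policy.** Fix a stage $(j,h)$. We give each edge $e=(x,s')$ with $P(e)>0$ a *label* $\omega(e)$:

- If $e$ is one of the first $h-1$ edges of $\gamma$, its label is the reward that the competitor received on it in episode $j$.
- Otherwise, its label is the reward in the first odd entry of the tape of $x$ whose next state is $s'$.

The remaining edges get label zero. Let $\phi$ be the policy that acts as the competitor would in episode $j$, after its actual first $j-1$ episodes, if the reward on each edge were its label.

The labels of known edges have been observed. So by (iii), $\hat D^\phi_t$ and $c_t(\phi)$ are $\mathcal F_t$-measurable during the stage. Let $\Delta(\phi)=\langle D^\phi_P,\Delta_\theta\rangle$. Let $\mathcal G$ be generated by $\theta$, all $T_e$, and the competitor's first $j-1$ episodes. Let $r_j$ be the competitor's expected regret in episode $j$, given $\theta$ and its earlier episodes.

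**Lemma 8.** *Given $\mathcal G$ and $\omega$, the path $\gamma$ is distributed as the first $h$ edges of $\phi$ under $P$. Moreover, $\mathbb E[\Delta(\phi)\mid\mathcal G]=r_j$.*

*Proof.* Condition on $\mathcal G$. Call a labeling *fresh* if its labels are independent and each has the conditional distribution of the reward given its edge. The labels taken from the odd entries are fresh, because the $T_e$ depend only on next states. They are also independent of the competitor's run, which uses even entries.

An episode uses each edge at most once. So the competitor's episode $j$ can be generated by drawing a fresh labeling $\omega'$, drawing transitions from $P$, and reading rewards from $\omega'$. Both claims hold for $\omega'$ and the policy that it defines.

In this construction, $\gamma$ is generated by looking only at the labels of its first $h-1$ edges. Given $\gamma$ and those labels, all other labels are still independent with their original distributions. Replacing them with labels from an independent fresh labeling does not change the joint distribution of the path and the labeling. The result of this replacement is $(\gamma,\omega)$. ∎

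**Step 4: The length of a stage.** We measure time in units of the cost of $\phi$. Let
$$w_t=\mathbb 1\{t\text{ is in stage }(j,h)\}\,\frac{\kappa_t}{c_t(\phi)},$$
which is $\mathcal F_t$-measurable. Let $\mathcal T$ be generated by $\theta$ and all tapes. It determines $Z$, $\gamma$, and $\phi$.

**Lemma 9.** *There is a $\mathcal T$-measurable $\Phi_0\ge0$ such that*
$$\mathbb E\Big[\sum_tw_t\,\Big|\,\mathcal T\Big]\le2Z^2\Phi_0,\qquad \mathbb E[\Phi_0\mid\mathcal G,\omega]\le2LdSZ.$$

*Proof.* Condition on $\mathcal T$. Define an auxiliary continuous-time birth process $(\tilde N_u)_{u\ge0}$ on count vectors. In state $N$, coordinate $x$ increases by one at rate
$$q_x(N)=D^\phi_{P^{K(N)}}(x).$$
Let $\Phi(N)$ be the expected time until $\gamma\subseteq K(\tilde N_u)$, starting from $N$. Let $\Phi_0=\Phi(0)$.

The function $\Phi$ is finite. Indeed, the pair of the first edge of $\gamma$ outside $K(N)$ has a rate at least the probability of $\gamma$ under $\phi$, which is almost surely positive. The rates are nondecreasing in $N$. So two copies of the process that are driven by the same thinned Poisson clocks stay ordered, and $\Phi$ is nonincreasing. Conditioning on the first jump gives
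$$\sum_xq_x(N)\big(\Phi(N)-\Phi(N+\mathbf 1_x)\big)=1\qquad\text{if }\gamma\not\subseteq K(N). \tag{2}$$

Now consider an episode $t$ of the stage, with current counts $N$. Let $J_x$ be the event that $x$ is the target, that its step is selected, and that $x$ is visited. These events are disjoint. When the step of $x$ is selected, all earlier transitions are unrecorded, and so they do not use the tapes. Therefore,
$$\mathbb P(J_x\mid\mathcal T,\mathcal F_t)\ \ge\ \frac{\kappa_tD^{\pi_{t,x}}_P(x)}{2c_t(\pi_{t,x})}\ \ge\ \frac{\kappa_t\hat D_t^{\pi_{t,x}}(x)}{2Z\,c_t(\pi_{t,x})}\ \ge\ \frac{\kappa_t\hat D^\phi_t(x)}{2Z\,c_t(\phi)}\ \ge\ \frac{w_t\,q_x(N)}{2Z^2}.$$
The second inequality is by (1). The third is by the choice of $\pi_{t,x}$. The last is by (1) and property (i).

On $J_x$, the counts become $N+\mathbf 1_x$, and they never decrease otherwise. By (2), the expected decrease of $\Phi$ in the episode is at least $w_t/(2Z^2)$. The total decrease in the stage is at most $\Phi_0$. This proves the first claim.

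For the second claim, note that the distribution of the birth process is determined by $\mathcal G$ and $\omega$. It does not otherwise depend on $\gamma$. By Lemma 8, a decomposition by the first edge outside $K(N)$ gives, for any fixed $N$,
$$\mathbb P(\gamma\not\subseteq K(N)\mid\mathcal G,\omega)\le\sum_{e=(x,s')}q_x(N)\,P(e)\,\mathbb 1\{N(x)<2T_e\}.$$
We integrate this along the birth process started at zero. The integral $\int_0^\infty q_x(\tilde N_u)\mathbb 1\{\tilde N_u(x)<2T_e\}\,du$ has the same mean as the number of jumps of coordinate $x$ from values below $2T_e$. That number is at most $2T_e$. Hence
$$\mathbb E[\Phi_0\mid\mathcal G,\omega]\le\sum_{e:\,P(e)>0}2P(e)T_e\le2LdSZ. \qquad ∎$$

**Step 5: Charging the competitor.** Suppose that $t$ is in stage $(j,h)$ and $G_t$ occurs. Since $\hat D^\phi_t$ is $\mathcal F_t$-measurable, (1) and property (ii) give
$$c_t(\phi)\le\mathbb E\big[\langle\hat D^\phi_t,\,U_t\Delta_\theta+\varepsilon_t\rangle\,\big|\,\mathcal F_t\big]\le\mathbb E\big[Z^2(\Delta(\phi)+j^{-2})\,\big|\,\mathcal F_t\big].$$
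We multiply by $w_t$, sum over $t$, and take expectations:
$$\begin{aligned}
\mathbb E\sum_{t\text{ in stage }(j,h)}\kappa_t\mathbb 1\{G_t\}
&\le\mathbb E\Big[Z^2(\Delta(\phi)+j^{-2})\sum_tw_t\Big]\\
&\le2\,\mathbb E\big[Z^4(\Delta(\phi)+j^{-2})\,\Phi_0\big]\\
&\le4LdS\;\mathbb E\big[Z^5(r_j+j^{-2})\big]\\
&\le32LdS\,(\mathbb E r_j+j^{-2}).
\end{aligned}$$
The second line uses the first claim of Lemma 9. The third uses its second claim, since $Z$ and $\Delta(\phi)$ are determined by $\mathcal G$ and $\omega$, and then Lemma 8. The last uses Lemma 6 and the independence of $Z$ and $r_j$ given $\theta$, which holds because $Z$ depends on odd entries and $r_j$ on even ones.

We sum over all stages and use $\sum_j\mathbb Er_j=R'(n)$. By Lemma 7,
$$R(n)\le32Ld^2SH\,(R'(n)+2)+4LdSH^2+10H\le70Ld^2SH\,(R'(n)+1). \qquad ∎$$

### A.2 Proof of Theorem 3

In this proof, every visit of the learner reads the next tape entry. We run $M$ copies of the competitor. The $k$-th visit of copy $i$ to $x$ reads entry $i+(k-1)M$, so the copies are independent given $\theta$. Let $\bar R\le nH^2$ be the average over the copies of their total sums of gaps. Then $\mathbb E\bar R=R'(n)$.

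Write $D_t=D^{\pi_t}_{Q_t}$, $v_t=\langle D_t,b_t\rangle$, and $B_t=\langle D_t,\hat g_t\rangle/v_t$. Note that $v_t\le H$ and $\hat g_t\le2H$.

**Step 1: A good event.** Let $\zeta=1/(64nH)$. Let $\mathcal W$ be the set of functions $W$ on states that vanish on terminal states, satisfy $W(s_1)\le0$, and take values in $\zeta\mathbb Z\cap[-1/32,H]$. Then $|\mathcal W|\le\exp(SH\iota)$. The *drift* of $W$ at $x=(s,a)$ is
$$\delta_W(x)=\sum_{s'}P(x,s')W(s')-W(s).$$
Let $\delta_W^+$ and $\delta_W^-$ be its positive and negative parts. We call a copy *$W$-bad* if some prefix of its sequence of pairs has $\sum\delta_W^+\le1/32$ and $\sum\delta^-_W\ge1/4$.

Fix $\theta$, $W$, and a copy. Take its longest prefix with $\sum\delta_W^+\le1/32$. Whether a pair belongs to this prefix is determined before its outcome is drawn. So the expected sum of drifts over the prefix equals the expected sum of increments of $W$. Each complete episode contributes $-W(s_1)\ge0$ to the latter, and an incomplete one contributes at least $-1/32$. Hence $\mathbb E\sum\delta_W^-\le1/16$, and the copy is $W$-bad with probability at most $1/4$. By Hoeffding's inequality, at least half of the copies are $W$-bad with probability at most $\exp(-M/8)=\exp(-2SH\iota)$.

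Let $E$ be the event that all of the following hold:

- **(a)** For each $W\in\mathcal W$, fewer than half of the copies are $W$-bad.
- **(b)** $P\in\mathcal P_t$ for all $t\le n$.
- **(c)** $\sum_t\langle D_P^{\pi_t},b_t\rangle\le2\sum_{t,h}b_t(X_{t,h})+2H\iota$.

Claim (a) fails with probability at most $\exp(-\iota)$. Claim (b) fails with probability at most $2dSn\exp(-\iota)$, by Bernstein's inequality and $\sqrt{2Np\iota}\le Np/(4H)+2H\iota$. Claim (c) fails with probability at most $\exp(-\iota)$. To see this, apply $\mathbb E\exp(-Y/H)\le\exp(-\mathbb EY/(2H))$, valid for $Y\in[0,H]$, conditionally in each episode, and then use Markov's inequality. By the choice of $\iota$, $\mathbb P(E^c)\le1/(n^2H^3)$.

**Step 2: The ratio is small.** Fix $t\le n$. Truncate each copy just after its first pair whose tape entry the learner has not read before episode $t$. The learner has read only $t-1$ entries at the first step, so this happens within the copy's first $t$ episodes. The truncated sequence of pairs is $\mathcal F_t$-measurable. Let $C_{t,i}$ be the sum of $\hat g_t$ along it for copy $i$, and let $\bar C_t$ be the average over the copies. On $G_t$,
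$$\bar C_t\le\mathbb E[\bar R\mid\mathcal F_t]+1. \tag{3}$$

If a copy is truncated at its $k$-th visit to $x$, then $kM>N_t(x)$, and so $k\,b_t(x)\ge1/2$. Hence the sum of $b_t$ along every truncated copy is at least $1/2$.

**Lemma 10.** *On $E$, we have $B_t\le128(H^2+\bar C_t)$.*

*Proof.* Suppose that $B_t\ge128H^2$. Let $W^*$ be the optimal value function under $P$ for the rewards $b_t-\hat g_t/B_t$. It takes values in $[-1/64,H]$. Since $P\in\mathcal P_t$ and $B_t$ is the minimal ratio, $W^*(s_1)\le0$. Round $W^*$ down to $W\in\mathcal W$. The Bellman inequality gives
$$\delta_W\le\hat g_t/B_t-b_t+\zeta.$$
If $C_{t,i}\le B_t/64$, then the truncated copy $i$ has $\sum\delta_W^+\le1/32$ and $\sum\delta_W^-\ge1/2-1/32$, so it is $W$-bad. By (a), more than half of the copies have $C_{t,i}>B_t/64$. Thus $\bar C_t\ge B_t/128$. ∎

**Step 3: From the ratio to regret.** Any $Q,Q'\in\mathcal P_t$ satisfy $Q(e)\le(1+1/H)Q'(e)+8H\iota/N_t(x)$ on the edges out of $x$. Also, $\min\{1,8SH\iota/N_t(x)\}\le2b_t(x)$. So any function $V$ with values in $[0,H]$ satisfies
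$$\sum_{s'}Q(x,s')V(s')\le\Big(1+\frac1H\Big)\sum_{s'}Q'(x,s')V(s')+2Hb_t(x).$$
We apply this recursively to two value functions of $\pi_t$: that of $\Delta_\theta$ under $P$, and that of $b_t$ under $Q_t$. Both take values in $[0,H]$. On $E$, we get
$$\langle D_P^{\pi_t},\Delta_\theta\rangle\le3\langle D_t,\Delta_\theta\rangle+6Hv_t,\qquad v_t\le9H\langle D^{\pi_t}_P,b_t\rangle. \tag{4}$$
Each pair is visited at most once per episode, so $\sum_{t,h}b_t(X_{t,h})\le dM(1+\log n)$. By (c) and (4), on $E$,
$$\sum_tv_t\le\Lambda:=18H\big(dM(1+\log n)+H\iota\big)=O(dSH^2\iota^2).$$

On $G_t$, we have $\mathbb E[\langle D_t,\Delta_\theta\rangle\mid\mathcal F_t]\le B_tv_t\le2H^2$. We now use Lemma 10, (3), and the $\mathcal F_t$-measurability of $v_t$:
$$\sum_t\mathbb E\big[\langle D_t,\Delta_\theta\rangle\mathbb 1\{G_t\}\big]\le128\,\mathbb E\Big[(H^2+1+\bar R)\sum_tv_t\Big]+O(1)\le128\Lambda\,(H^2+1+R'(n))+O(1).$$
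The $O(1)$ terms account for $E^c$. Failures of $E$ or $G_t$ add $O(H)$ to the regret. The first inequality in (4) then gives $R(n)=O(\Lambda\,(R'(n)+H^2))$. ∎

### A.3 Proof of Corollary 4

For a distribution $p$ on $\Theta$, let $R_p(n;\theta)$ be the regret of `BayesBalance` run with the prior proportional to $p(\theta)/r(\theta)$. Theorem 1 and $r\ge1$ give
$$\sum_\theta p(\theta)\frac{R_p(n;\theta)}{r(\theta)}\le\Gamma\sum_\theta\frac{p(\theta)}{r(\theta)}\,(r(\theta)+1)\le2\Gamma.$$

Run multiplicative weights over $\Theta$ (Freund and Schapire, 1999), producing $p_1,\dots,p_I$. The gain of $\theta$ in round $i$ is an estimate of $R_{p_i}(n;\theta)/r(\theta)$, clipped to $[0,nH]$. With polynomially many simulations, all estimates are within $1$ of the truth, except with probability $1/(nH)$.

For $I=O(n^2H^2\log(2|\Theta|))$, the average gain of each $\theta$ exceeds the average weighted gain by at most $1$. So running `BayesBalance` with a uniformly chosen $p_i$ has regret at most $(2\Gamma+3)r(\theta)$ for every $\theta$. The failure event adds at most $1\le r(\theta)$. ∎

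### A.4 Proof of Theorem 5

**Part (a).** The transitions are known and deterministic. Let $k=\lfloor\log_2(S-1)\rfloor$. The first $k$ steps form a binary tree. Afterwards, one action stays at the current leaf, and every other action is an *exit* to an absorbing state. There are $2^k(A-1)(H-k)\ge d/8$ exits, and only exits give rewards.

Two exits have Bernoulli rewards with means $1/2\pm\sigma\epsilon$, where $\sigma\in\{-1,1\}$. The other $J\ge d/16$ exits are *probes*. Set $\epsilon=1/(8J)$ and $n=J^2$. Probe $x$ has a deterministic reward $u_x$. The $u_x$ are independent and uniform on a subset of $[0,1/4]$ of even size $m$.

A prior is specified by a probe $x_*$ and a balanced sign function $f$, through $\sigma=f(u_{x_*})$. An algorithm that knows the prior visits $x_*$ once and then acts optimally. So $R^*(n)\le1$.

Draw $x_*$ and $f$ uniformly. Consider also an *ideal* run, whose prior makes $\sigma$ a fair sign independent of all $u_x$. Until $x_*$ is visited, a real posterior sample differs from an ideal one only in that $u_{x_*}$ is uniform on the preimage under $f$ of the sampled sign. Suppose that the algorithm draws at most $q$ samples. Averaged over $f$ and given the earlier samples, this value is within $O(q/m)$ of uniform in total variation. So the two runs can be coupled until $x_*$ is visited, except with probability $O(q^2/m)$.

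In the ideal run, the KL divergence between the two signs is at most $16n\epsilon^2=1/4$. By Pinsker's inequality, with probability at least $1/4$, the best exit is used in at most $n/2$ episodes. Then the sum of gaps reaches $n\epsilon=J/8$. Each probe costs at least $1/4$, so at most $\lceil J/2\rceil$ probes have been visited by the end of the episode in which this happens. The ideal run is independent of $x_*$, so these probes miss $x_*$ with probability at least $1/3$.

The average real regret is therefore at least $(1/12-O(q^2/m))\,J/8$. For large $m$, this exceeds $J/100\ge d/1600$. Some choice of $x_*$ and $f$ attains the average.

**Part (b).** This is a standard type of reduction for mixtures of MDPs (compare Steimle et al., 2021). Given a 3-CNF formula with $H$ variables, let $\theta$ be a uniformly random clause. At step $h$, the learner sets variable $h$. If this satisfies the clause, the learner gets reward $1$ and moves to an absorbing state with no further reward. Otherwise it gets $0$ and continues. If the formula is satisfiable, then $R^*(1)=0$.

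An algorithm within a finite factor of $R^*(1)$ then has zero regret. Run it with zero rewards and no absorption, until all clauses are satisfied or the episode ends. For each clause, this run agrees with the true run under that clause until the clause is satisfied. So it almost surely finds a satisfying assignment. This puts 3-SAT in RP. ∎
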